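# The Critical Average Dwell Time of Open Multi-agent Systems over Unweighted Signed Digraphs Is Asymptotically ½ N! ln N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sekercioglu, Fontan and Dimarogonas gave an average dwell time condition for the practical stability of first-order open multi-agent systems over unweighted signed digraphs, assuming bounded jumps of the synchronization errors. We determine how far such a condition can be relaxed. For unit gain and at most $N\ge100$ agents, the critical average dwell time over all these networks lies between $\frac{N!}{2}(\ln N-4)$ and $\frac{N!}{2}(\ln N+2)$. For $N\ge49$, the errors can diverge even if every mode lasts $(N-42)!$ time units. In both divergent examples, every mode contains a directed spanning tree, no agent's state jumps, every retained edge keeps its error, and every new edge starts with zero error. The examples replace many agents at once, and the states of the newcomers are unbounded. In contrast, any positive average dwell time suffices when all modes are cooperative and contain a directed spanning tree.

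**Index Terms.** Open multi-agent systems, signed digraphs, average dwell time, lower bounds.

## I. Introduction

Open multi-agent systems (OMAS) have a population that changes while the system runs, as when users enter a social network or robots leave a team. Each change disturbs the coordination of the agents, so it matters how often changes may occur.

Gossip algorithms with arrivals and departures were analyzed in [1], and stability notions for OMAS were developed in [2]. In [3], an OMAS is treated as a switched system of varying dimension, and practical stability is obtained under a transition-dependent version of the average dwell time of [4]. For the antagonistic interactions of [5], this approach was extended to undirected signed graphs in [6] and to signed digraphs in [7], using the edge Laplacian theory of [8]. A condition of the same type is used for robot formations in [9].

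These dwell time conditions are only sufficient. They might even be artifacts of the proofs, since a closed cooperative network whose modes contain spanning trees reaches consensus under any positive dwell time [10]. A divergent simulation appears in [3], but it involves modes without a spanning tree. We know of no earlier lower bound on the required dwell time in terms of the number of agents.

In this paper, we find the critical average dwell time for the model of [7], which has first-order agents, unit weights and bounded error jumps. For at most $N$ agents and unit gain, it is $\frac{N!}{2}(\ln N+O(1))$. The largest threshold prescribed by [7] exceeds this value by a factor of at least $(1/2-o(1))N$. For $N\ge49$, we also construct a divergent OMAS in which every mode lasts $(N-42)!$ time units. Hence mode-dependent and transition-dependent conditions must also be factorial in the worst case.

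The lower bounds are realized by actual agent trajectories with no error jumps. They use the freedom, allowed in [7], to change many agents and edges at one instant. The newcomers have zero synchronization error but increasingly large states. The latter is unavoidable for divergence, because the flow never increases the largest modulus of a state.

On the technical side, we use two known ideas. Our Lyapunov function is a weighted sum of sorted moduli. Sorted sums were used for cut-balanced networks in [11], and sorted moduli for signed networks in [12]. Our slow modes are built on a path with all backward edges, whose factorial stationary ratios were studied in [13]. The main new ingredient is a mode that multiplies the synchronization error by a factor proportional to $N$ without any jump.

## II. Preliminaries

*Notation:* $|\cdot|$ is the absolute value or Euclidean norm, and $\|\cdot\|$ is the maximum norm. We set
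$$R_n:=\frac{n!}{2}+\sum_{k=1}^{n-1}k!\ \le\ \frac{n!}{2}\Big(1+\frac4n\Big).$$

### A. Signed digraphs

A signed digraph has weights $a_{ij}\in\{0,\pm1\}$, with $a_{ii}=0$. It has an edge $j\to i$ when $a_{ij}\ne0$. We say that $i$ *listens to* $j$ if $a_{ij}=1$ (a cooperative edge), and that $i$ *listens to* $-j$ if $a_{ij}=-1$ (an antagonistic edge). A *root node* has no incoming edge. The digraph is *structurally balanced* (SB) if there are signs $d_i$ with $a_{ij}=d_id_j$ on every edge.

The state of the edge $j\to i$ is $x_i-a_{ij}x_j$, and we write $e=E^\top x$ for the vector of edge states. Let $E_\odot$ be the matrix that sums, at each node, the values on its incoming edges. The signed Laplacian and the signed edge Laplacian are $L=E_\odot E^\top$ and $L_e=E^\top E_\odot$.

### B. Convergence in a fixed mode

Let $L^u$ be the Laplacian with weights $|a_{ij}|$. The entries of $e^{-Lt}$ are bounded in modulus by those of the stochastic matrix $e^{-L^ut}$. By Gershgorin's theorem, the nonzero eigenvalues of $L$ have positive real parts. Hence $\Pi:=\lim_{t\to\infty}e^{-Lt}$ exists and is the spectral projector of $L$ at zero. We use three standard facts.

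- **(F1)** If the digraph is SB and contains a directed spanning tree, then $E^\top\Pi=0$.
- **(F2)** If every node is reachable from a root node $r$, and $y_r=0$, then $\Pi y=0$.
- **(F3)** If $M$ has nonnegative off-diagonal entries, $\dot y\ge My$ and $y(0)\ge0$, then $y(t)\ge0$ for $t\ge0$.

Facts (F1) and (F2) follow from consensus for $L^u$, by the change of signs $d_i$ and by the entrywise bound, respectively. Fact (F3) holds because $e^{Mt}\ge0$.

## III. Model and Problem Formulation

Let $t_0<t_1<\cdots$ be switching instants without a finite accumulation point. On each interval $[t_l,t_{l+1})$, the agents present interact over a fixed signed digraph, called a *mode*, according to
$$\dot x_i=-k_1\sum_j|a_{ij}|\,(x_i-a_{ij}x_j). \tag{1}$$
We take $k_1=1$. For other gains, all times are divided by $k_1$. An agent present on both sides of $t_l$ keeps its state. A sequence of modes together with such a trajectory is an *execution*.

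**Assumption 1.** Every mode has at most $N$ nodes, is weakly connected, and satisfies $a_{ij}a_{ji}\ge0$.

The synchronization error of [7, Eq. (6)] is $\bar e=(I-\Pi_e)e$, where $\Pi_e$ is the spectral projector of $L_e$ at zero. The identity $L_eE^\top=E^\top L$ implies $\Pi_eE^\top=E^\top\Pi$. Therefore
$$\bar e=E^\top y,\qquad y:=x-\Pi x,\qquad \dot y=-Ly,\qquad \Pi y=0. \tag{2}$$
At a switch, as in [7, Eq. (14b)], we write
$$\bar e(t_l^+)=\Xi_l\,\bar e(t_l^-)+\Phi_l. \tag{3}$$
The matrix $\Xi_l$ copies the errors of the retained edges and assigns zero to the new edges. We call a switch *jump-free* if $\Phi_l=0$, and an execution jump-free if all its switches are.

Let $N_\sigma(s,t)$ count the switches in $(s,t]$. An execution has *average dwell time* $\tau$ with chatter bound $N_0$ if
$$N_\sigma(s,t)\le N_0+(t-s)/\tau\qquad\text{for all } t\ge s\ge t_0. \tag{4}$$
It has *dwell time* $\tau$ if $t_{l+1}-t_l\ge\tau$ for all $l$. This implies (4) with $N_0=1$.

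A family of executions is *globally uniformly practically stable* (GUPS) if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that all its members satisfy
$$|\bar e(t)|\le\beta(|\bar e(t_0)|,t-t_0)+\epsilon\qquad\text{for all }t\ge t_0.$$

**Definition 1.** The *critical average dwell time* $\tau^*(N)$ is the infimum of those $\tau>0$ for which the following holds. For all $N_0$ and $\bar\Phi$, the executions satisfying Assumption 1, (4) and $\sup_l|\Phi_l|\le\bar\Phi$ form a GUPS family.

## IV. A Lyapunov Function for All Signed Digraphs

We first show that the error $y$ cannot be aligned with the edge signs on a group that receives no outside information.

**Lemma 1.** Let $\Pi y=0$, and let $S$ be a nonempty set of nodes on which $y$ does not vanish. Then some edge $j\to i$ with $i\in S$ has $j\notin S$, or has $j\in S$ and $a_{ij}y_iy_j<0$.

*Proof.* Suppose not. Then $S$ has no incoming edge. Along $y(t)=e^{-Lt}y$, the variables $\operatorname{sign}(y_i)\,y_i(t)$, $i\in S$, obey a cooperative consensus law. They remain at least $\min_{i\in S}|y_i|>0$, which contradicts $y(t)\to\Pi y=0$. ∎

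For an arbitrary fixed mode, this gives the following estimate.

**Theorem 1.** On every signed digraph with $n\ge2$ nodes, the synchronization errors of (1) satisfy
$$\|\bar e(t)\|\le 4n\,e^{-t/R_n}\,\|\bar e(0)\|. \tag{5}$$

*Proof.* Set $W_{n+1}=0$, $W_n=1/2$ and $W_k=1+(k+1)W_{k+1}$ for $k<n$. Multiplying the recursion by $k!$ and summing gives $W_1=R_n$. The weights $w_k=W_k-W_{k+1}$ satisfy $w_n=1/2$ and $w_k=1+kW_{k+1}$ for $k<n$. In particular, they are nonincreasing and $w_1\ge R_n/2$.

Let $\mu_1\ge\dots\ge\mu_n$ be the sorted moduli of $y$, and define
$$V(y)=\sum_{k=1}^n w_k\mu_k,\qquad\text{so that}\qquad \tfrac12R_n\|y\|\le V(y)\le R_n\|y\|.$$
The function $y(t)$ is analytic. Hence, outside a locally finite set of times, the signs of the $y_i$ and the order of their moduli are locally constant. Near any such time, relabel the nodes so that $\mu_i=\varsigma_iy_i$ with $\varsigma_i=\pm1$, and put $s_{ij}=\varsigma_ia_{ij}\varsigma_j$. Then
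$$\dot\mu_i=\sum_{j\to i}(s_{ij}\mu_j-\mu_i).$$
Let $g_k=\mu_k-\mu_{k+1}$, with $\mu_{n+1}=0$. Substituting $\mu_i=\sum_{k\ge i}g_k$ gives
$$\dot V=\sum_kC_kg_k,\qquad C_k=\sum_iw_i\sum_{j\to i}\big(s_{ij}\mathbf 1_{j\le k}-\mathbf 1_{i\le k}\big).$$

Fix $k$ with $g_k>0$. The nodes $i>k$ contribute at most $kW_{k+1}$ to $C_k$, and every term with $i\le k$ is nonpositive. Lemma 1 with $S=\{1,\dots,k\}$ gives an edge $j\to i$ with $i\le k$ and either $j>k$, or $j\le k$ and $s_{ij}=-1$. This edge contributes $-w_i$ in the first case and $-2w_i$ in the second. For $k<n$ we obtain $C_k\le kW_{k+1}-w_k=-1$. For $k=n$ only the second case is possible, so $C_n\le-2w_n=-1$.

Thus $\dot V\le-\sum_kg_k=-\|y\|\le-V/R_n$, which gives
$$\|y(t)\|\le2e^{-t/R_n}\|y(0)\|.$$

At any time, the edge supplied by Lemma 1 has an error of modulus at least $g_k$. Indeed, this modulus is at least $\mu_i-\mu_j$ in the first case and equals $\mu_i+\mu_j$ in the second. Summing over $k$ gives $\|y\|\le n\|\bar e\|$. Together with $\|\bar e\|\le2\|y\|$, this proves (5). ∎

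## V. Amplification of Synchronization Errors without Jumps

Many edges can acquire the same error from a common source, and the next mode can connect them in series. Since agents cannot jump, these edges must already lie end to end in the state space. This motivates the following definition.

**Definition 2.** A *$K$-ladder with step $\delta\ne0$* consists, at a given time, of $2K$ node-disjoint cooperative edges $c_k\to b_k$, $-K\le k<K$, called rungs, such that:

1. $x_{c_k}=k\delta$ and $x_{b_k}=(k+1)\delta$;
2. every rung has synchronization error $\delta$;
3. no edge joins two different rungs.

All modes constructed below satisfy $a_{ij}a_{ji}\ge0$, as can be read from their definitions.

### A. Amplifying a ladder

Let $\mathcal T_n$ be the digraph on $p_1,\dots,p_n$ in which $p_i$ listens to every $p_j$ with $j<i$ and, if $i<n$, to $p_{i+1}$. It retains a value for a long time.

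**Lemma 2.** In $\mathcal T_n$, let $p_n$ also listen to one external node whose value stays nonnegative. If $y_{p_i}(0)=1$ for all $i$, then $y_{p_1}(t)\ge1-t/n!$.

*Proof.* Let $h_i=\sum_{k=i}^nk!$ and $h_{n+1}=0$. For $1\le i\le n$,
$$(h_i-h_{i+1})+\sum_{j<i}(h_i-h_j)=i!-\sum_{k<i}k\cdot k!=1.$$
Write the dynamics with zero external value as $\dot y=My$, so that the actual trajectory satisfies $\dot y\ge My$. Put $\underline y_i=(h_i-t)/h_1$. Then $(M\underline y)_i=-1/h_1$ for $i<n$, and $(M\underline y)_n=(t-1)/h_1$. Hence $\dot{\underline y}\le M\underline y$ and $\underline y(0)\le y(0)$. By (F3), $y_{p_1}\ge1-t/h_1\ge1-t/n!$. ∎

**Lemma 3.** Let $J\ge1$, $K\ge2$ and $n$ be integers, and let $4J<T<n!$. There is a mode $\mathcal A(J,K,n)$, with $4J+6K+n+1$ nodes and a directed spanning tree, that has the following property. From any $J$-ladder with step $\delta$, a jump-free switch to this mode leads after time $T$ to a $K$-ladder with step $\Gamma\delta$. The factor $\Gamma$ does not depend on $\delta$, and
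$$\Gamma\ge\frac J3\Big(1-\frac{T}{n!}\Big)\Big(1-\frac{4J}{T}\Big)\big(1-e^{-3T/2}\big). \tag{6}$$

*Proof.* Retain the $2J$ rungs and their $4J$ agents, and remove everything else. Add the following three parts, where the real number $\eta$ will be chosen later.

*(a) Reference agents.* Add $r_0,\dots,r_{2K}$ with states $x_{r_j}=j\eta$. The agent $r_{2K}$ is a root node. For $0<j<2K$, $r_j$ listens to $r_{j-1}$ and $r_{j+1}$. The agent $r_0$ listens to $r_1$, $r_2$ and $-r_3$. For $j>0$, "listens to $r_{-j}$" will mean "listens to $-r_j$".

*(b) Series connection.* Add a copy of $\mathcal T_n$ with all states equal to $J\delta$. Complete the rungs to the cooperative paths
$$r_0\to c_0\to b_0\to c_1\to\cdots\to b_{J-1}\to p_n,$$
$$c_{-J}\to b_{-J}\to c_{-J+1}\to\cdots\to b_{-1}=:q.$$
Let $c_{-J}$ listen to $-p_1$.

*(c) Future rungs.* For $-K\le k<K$, add agents $c'_k$ and $b'_k$, both with state $k\eta$. The agent $c'_k$ listens to $r_k$. The agent $b'_k$ listens to $c'_k$, $r_{2k}$ and $-q$.

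The node count is as stated, and every node is reachable from $r_{2K}$.

*The switch is jump-free.* Let $z$ equal the initial state on the agents of (a) and (c), and let $z=0$ on the retained agents and on $\mathcal T_n$. Then $Lz=0$. At $r_0$ this is the identity $\eta+2\eta-3\eta=0$, at $b'_k$ it is $3k\eta=k\eta+2k\eta-0$, and elsewhere it is immediate. Since $x-z$ vanishes at the root node, (F2) gives $\Pi x=z$. Thus $y=x-z$.

Initially, $y$ vanishes on the agents of (a) and (c), and also at $c_0$ and $q$. Therefore every edge touching (a) or (c) has zero error. Each remaining new cooperative edge joins equal values of $y$. The antagonistic edge $p_1\to c_{-J}$ has error $-J\delta+J\delta=0$. Every retained rung still has error $\delta$. Hence $\Phi_l=0$.

*A new ladder forms.* The error $y$ stays zero at all $r_j$ and $c'_k$. At every $b'_k$ it equals the same function $d$, given by
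$$\dot d=-3d-y_q,\qquad d(0)=0.$$
The initial vector $y$ is proportional to $\delta$ and independent of $\eta$. Therefore $d(T)=\Gamma\delta$, with $\Gamma$ independent of both $\delta$ and $\eta$. Choose $\eta=\Gamma\delta$. At time $T$ we then have $x_{c'_k}=k\eta$ and $x_{b'_k}=(k+1)\eta$, and the edge $c'_k\to b'_k$ has error $\eta$. These edges form a $K$-ladder, once we show that $\Gamma>0$.

*The gain.* Take $\delta=1$. On the first path in (b), $y$ stays nonnegative. Lemma 2 gives
$$y_{p_1}(t)\ge B:=J(1-T/n!)\qquad\text{for }0\le t\le T.$$
On the second path, $-y$ is the state of a cascade of $2J$ filters $1/(s+1)$, with input $y_{p_1}$ and nonnegative initial state. The step response of this cascade is the distribution function of a sum of $2J$ independent unit exponential variables. By Markov's inequality, it is at least $1-2J/t$.

Consequently, $-y_q\ge0$ on $[0,T]$, and $-y_q\ge B(1-4J/T)$ on $[T/2,T]$. Inserting these bounds into
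$$\Gamma=-\int_0^Te^{-3(T-t)}y_q(t)\,dt$$
proves (6). ∎

### B. Delaying a ladder

For the sharp constant, we need a slow mode that uses all $N$ agents. Let $\mathcal S_N$ be $\mathcal T_N$ with the edge $p_1\to p_N$ made antagonistic.

**Lemma 4.** Let $N\ge6$. The Laplacian of $\mathcal S_N$ is invertible and has a real eigenvalue $\lambda_N$ with
$$\frac{N!}{2}-N\ln N\le\frac1{\lambda_N}\le\frac{N!}{2}. \tag{7}$$
The solution $\xi$ of (1) with $\xi(0)=(1,\dots,1)$ satisfies $e^{\lambda_Nt}\xi_1(t)\to A\ne0$ and $\xi_N(t)/\xi_1(t)\to\rho_\infty>0$.

*Proof.* Put $g_i=\xi_i-\xi_{i+1}$ for $i<N$, and $g_N=2\xi_1$. Then (1) reads $\dot\xi_i=-g_i+\sum_{k<i}kg_k$ for every $i\le N$. Hence
$$\dot\xi_1=-g_1,\qquad \dot g_i=-(i+1)g_i+g_{i+1}\quad(i<N).$$
With $F(s)=\prod_{k=2}^N(s+k)$, the characteristic polynomial is $\chi(s)=sF(s)+2$, and $\chi(0)\ne0$.

On the line $\operatorname{Re}s=-1$ we have $|sF(s)|\ge(N-1)!>2$. Rouché's theorem on large half-discs shows that $\chi$ has exactly one zero with $\operatorname{Re}s\ge-1$, counted with multiplicity. This zero is real. Since $\chi>0$ on $[0,\infty)$, it equals $-\lambda_N$ with $0<\lambda_N<1$. It satisfies
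$$\frac1{\lambda_N}=\frac{N!}{2}\prod_{k=2}^N\Big(1-\frac{\lambda_N}{k}\Big).$$
In particular, $\lambda_N\le2/(N-1)!$. The product lies between $1-\lambda_N\ln N$ and $1$, which proves (7).

The Laplace transform of $\xi_1$ is $F/\chi$. Its residue at the dominant pole is $A=F(-\lambda_N)/\chi'(-\lambda_N)\ne0$. The corresponding eigenvector, normalized by $\xi_1=1$, has
$$g_i=\frac{2}{\prod_{k=i+1}^N(k-\lambda_N)}<\frac{2\,(i-1)!}{(N-1)!}\qquad(i<N).$$
Its last entry is $\rho_\infty=1-\sum_{i<N}g_i>1-4/(N-1)>0$. ∎

The next lemma enters and leaves this slow mode without jumps.

**Lemma 5.** Let $N\ge6$. There are constants $\kappa_0,T_0>0$, depending only on $N$, such that the following holds for every $T_s\ge T_0$. Three jump-free switches turn any ladder with step $\delta$ into a $1$-ladder with step $\kappa\delta$, where
$$|\kappa|\ge\kappa_0e^{-\lambda_NT_s}.$$
The three modes have at most $N$ nodes and contain directed spanning trees, and the second lasts $T_s$. Their durations and $\kappa$ do not depend on $\delta$.

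*Proof.* In all three modes we will have $\bar e=e$, by (F1) for the first and third, and by invertibility of $L$ for the second. The error of a rung also equals its edge state. To show that the switches are jump-free, it therefore suffices to check that new edges have zero state.

*First mode.* Retain only the rungs with $k=-1$ and $k=0$. Add the cooperative edge $b_{-1}\to c_0$, whose endpoints are both at zero. On the resulting path,
$$x_{c_0}=\delta\big[(1+t)e^{-t}-1\big],\qquad x_{b_0}=\delta\big[(2+t+t^2/2)e^{-t}-1\big].$$
Their sum starts at $\delta$ and tends to $-2\delta$, and their difference never vanishes. Stop when the sum first equals zero. Then $x_{c_0}=-x_{b_0}=\omega\delta$ for an absolute constant $\omega\ne0$.

*Second mode.* Retain only the edge $c_0\to b_0$, and rename its endpoints $p_1$ and $p_N$. Add $p_2,\dots,p_{N-1}$ with state $\omega\delta$. Use the digraph obtained from $\mathcal S_N$ by reversing the sign of every edge incident with $p_N$. The retained edge is cooperative in this digraph, and every new edge has zero state.

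Replacing $x_{p_N}$ by $-x_{p_N}$ turns the trajectory into $\omega\delta\,\xi$. After time $T_s$,
$$x_{p_1}=\alpha:=\omega\delta\,\xi_1(T_s),\qquad x_{p_N}=-\rho\alpha,\qquad \rho:=\xi_N(T_s)/\xi_1(T_s).$$
By Lemma 4, we can choose $T_0$ so that $\rho\in[\rho_\infty/2,2\rho_\infty]$ and $|\alpha|\ge\frac12|\omega A\delta|e^{-\lambda_NT_s}$.

*Third mode.* Retain only the edge $p_1\to p_N$ and its endpoints. Add agents $\nu_1,\nu_2$ with state $-\rho\alpha$ that listen to each other. Add agents $\nu_3,\nu_4$ with state $\rho\alpha$ that listen to each other. Let $\nu_1$ listen to $p_N$, and let $\nu_3$ listen to $-p_N$. This digraph is SB, every node is reachable from $p_1$, and all new edges have zero state. By symmetry, $x_{\nu_3}=-x_{\nu_1}$ and $x_{\nu_4}=-x_{\nu_2}$ at all times.

We have $x_{p_N}=\alpha[1-(1+\rho)e^{-t}]$. Define $f_1$ and $f_2$ by
$$x_{\nu_1}=\alpha\big[1-(1+\rho)(e^{-t}+f_1)\big],\qquad x_{\nu_2}-x_{\nu_1}=-\alpha(1+\rho)f_2.$$
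They satisfy
$$\dot f_1=-f_1+f_2+e^{-t},\qquad \dot f_2=f_1-2f_2,\qquad f_1(0)=f_2(0)=0.$$
Both functions are positive for $t>0$ and tend to zero.

Stop at the first time $T_r$ at which $e^{-t}+f_1=1/(1+\rho)$, so that $x_{\nu_1}=x_{\nu_3}=0$. The edges $\nu_4\to\nu_3$ and $\nu_1\to\nu_2$ then form a $1$-ladder with step $-\alpha(1+\rho)f_2(T_r)$. The time $T_r$ is monotone in $\rho$, so it stays in a compact subset of $(0,\infty)$. Thus $f_2(T_r)$ has a positive lower bound independent of $T_s$, and the bound on $\kappa$ follows. ∎

## VI. Main Results

We begin with the sufficient condition.

**Theorem 2.** Let $N\ge2$ and $\tau>R_N\ln(4N)$, and put $\gamma=1/R_N-\ln(4N)/\tau>0$. Every execution satisfying Assumption 1, (4) and $\sup_l|\Phi_l|\le\bar\Phi$ obeys
$$\|\bar e(t)\|\le(4N)^{N_0+1}e^{-\gamma(t-t_0)}\|\bar e(t_0)\|+\frac{4Ne^{N_0\tau/R_N}}{1-e^{-\gamma\tau}}\,\bar\Phi.$$
In particular, these executions form a GUPS family.

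*Proof.* By (3), $\|\bar e(t_l^+)\|\le\|\bar e(t_l^-)\|+\bar\Phi$. Apply Theorem 1 in each mode, using $R_n\le R_N$ for $n\le N$. This gives
$$\|\bar e(t)\|\le H(t_0,t)\|\bar e(t_0)\|+\bar\Phi\sum_{t_0<t_l\le t}H(t_l,t),$$
where $H(s,t)=(4N)^{1+N_\sigma(s,t)}e^{-(t-s)/R_N}$. Inequality (4) bounds the first term as claimed.

In the sum, the integers $j=N_\sigma(t_l,t)$ are distinct, and (4) gives $t-t_l\ge(j-N_0)\tau$. Hence $H(t_l,t)\le4Ne^{N_0\tau/R_N}e^{-\gamma\tau j}$. Summing over $j\ge0$ gives the second term. Finally, $\|\bar e\|\le|\bar e|\le N\|\bar e\|$. ∎

The next theorem shows that a factorial time is needed even if no mode is ever short.

**Theorem 3.** For every $N\ge49$, there is a jump-free execution satisfying Assumption 1, with dwell time $(N-42)!$, such that $|\bar e(t_l^+)|\ge1.16^{\,l}$ for all $l$. It has finitely many modes. They are all isomorphic, have exactly $N$ nodes, and contain a directed spanning tree.

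*Proof.* In Lemma 3 take $J=K=4$, $n=N-41\ge8$ and $T=(n-1)!\ge5040$. The mode has $N$ nodes, and (6) gives
$$\Gamma\ge\frac43\cdot\frac78\Big(1-\frac{16}{5040}\Big)\big(1-e^{-7560}\big)>1.16.$$
Start in this mode, at the state that Lemma 3 produces from a $4$-ladder with step $1$. Apply the lemma again every $T$ time units. At $t_l$ the retained rungs have error $\Gamma^l$.

Each agent stays for at most two consecutive modes and may return later. A finite pool of agents therefore suffices, and the set of modes is finite. ∎

We can now determine the critical average dwell time.

**Theorem 4.** For every $N\ge100$,
$$\frac{N!}{2}(\ln N-4)\ \le\ \tau^*(N)\ \le\ \frac{N!}{2}(\ln N+2).$$
Moreover, for every $0<\tau<\frac{N!}{2}(\ln N-4)$, some jump-free execution satisfies Assumption 1 and (4), with a finite $N_0$, and has unbounded synchronization errors. It has finitely many modes, each containing a directed spanning tree.

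*Proof.* Theorem 2 gives the upper bound, since $(1+4/N)\ln(4N)\le\ln N+2$ for $N\ge100$.

For the lower bound, let $K=\lfloor(N-1)/11\rfloor\ge9$ and $T=40K$. The modes $\mathcal A(1,K,K)$ and $\mathcal A(K,K,K)$ have at most $11K+1\le N$ nodes. Let $\Gamma_1>0$ and $\Gamma$ be their respective gains over time $T$. From (6) and $K\ge(N-11)/11$,
$$\Gamma\ge0.29K\ge N/43.$$
Together with (7), this gives
$$\frac{\ln\Gamma}{\lambda_N}\ge\Big(\frac{N!}{2}-N\ln N\Big)(\ln N-3.8)\ge\frac{N!}{2}(\ln N-4)>\tau. \tag{8}$$

For an integer $m$, consider the following cycle, which starts and ends with a $K$-ladder.

1. Apply Lemma 5 with $T_s=(m+4)\tau$.
2. Apply Lemma 3 once with $\mathcal A(1,K,K)$.
3. Apply Lemma 3 with $\mathcal A(K,K,K)$, $m$ times.

When $T_s\ge T_0$, the cycle multiplies the modulus of the step by at least
$$\kappa_0\,\Gamma_1\,e^{-4\lambda_N\tau}\big(\Gamma e^{-\lambda_N\tau}\big)^m.$$
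By (8), we can fix $m$ so that $T_s\ge T_0$ and this factor exceeds $2$. Repeating the cycle gives a jump-free execution with unbounded errors.

The switching instants are periodic, with $m+4$ switches in a period of length at least $(m+4)\tau$. Hence (4) holds with $N_0=m+4$. No agent stays for more than four consecutive modes, so a finite pool of agents again suffices. ∎

All modes in Theorems 3 and 4 contain a directed spanning tree. Within that class, instability requires antagonistic edges. This follows from the classical diameter argument of [10].

**Proposition 1.** For all $\tau>0$, $N_0$ and $\bar\Phi$, consider the executions that satisfy Assumption 1, (4) and $\sup_l|\Phi_l|\le\bar\Phi$, and whose modes are all cooperative and contain a directed spanning tree. They form a GUPS family.

*Proof.* By (F1), $\bar e=e$. The diameter $D=\max_ix_i-\min_ix_i$ satisfies $\|e\|\le D\le N\|e\|$.

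At a switch, each new edge has a state of modulus at most $\bar\Phi$. Each newcomer is joined to a retained agent by an undirected path of new edges, unless no agent is retained, in which case all edges are new. Thus a switch increases $D$ by at most $2N\bar\Phi$.

The flow never increases $D$. Every interval $(t,t+\tau]$ contains at most $N_0+1$ switches, and hence a stretch of length $s=\tau/(N_0+2)$ without a switch. On this stretch, the stochastic matrix $e^{-Ls}$ has a positive column, so it contracts $D$. There are finitely many digraphs on at most $N$ nodes up to isomorphism, so one factor $\theta<1$ serves for all of them. Therefore
$$D(t+\tau)\le\theta D(t)+2N(N_0+1)\bar\Phi,$$
and the claim follows by iteration. ∎

**Remark 1 (comparison with [7]).** The threshold in [7, Theorem 5] for a transition from mode $\hat\phi$ to mode $\phi$ is
$$\lambda_{\max}(P_\phi)\,\ln\Big(1+2\frac{\lambda_{\max}(P_\phi)}{\lambda_{\min}(P_{\hat\phi})}\Big), \tag{9}$$
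where the matrices $P$ solve the Lyapunov equations of [7] with $Q=I$. For an eigenvector $v$ of $L_e$ with eigenvalue $\lambda\ne0$, those equations give $2\operatorname{Re}(\lambda)\,v^*Pv=|v|^2$.

The diagonal entries of $L_e$ equal one, so some eigenvalue has real part at least one. Hence $\lambda_{\min}(P_{\hat\phi})\le1/2$. For $\phi=\mathcal S_N$, we have $\lambda_{\max}(P_\phi)\ge1/(2\lambda_N)$. So (9) is at least
$$(1-o(1))\,\frac{N!}{4}\ln(N!)=\Big(\frac12-o(1)\Big)N\,\tau^*(N).$$
This compares worst cases, and (9) can be much smaller for particular transitions. However, Theorem 3 shows that every valid transition-dependent condition must require more than $(N-42)!$ for some transition.

**Remark 2 (how active time must be counted).** In [3, Definition 2], transitions from $\hat\phi$ to $\phi$ are compared with the time spent in $\phi$ *after those transitions*. The restatement in [7, Definition 2] uses the *total* time $T_\phi$ spent in $\phi$. Under that literal reading, (9) is not sufficient.

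To see this, take the execution of Theorem 3, with $T=(N-42)!$. Let the $16$ agents of part (c) rotate among three fixed groups. For each of the three phases, provide $s$ separate groups of agents for parts (a) and (b). This gives $3s$ isomorphic modes, and any mode of one phase may be followed by any mode of the next.

Repeat an Euler circuit of these $3s^2$ transitions. In each period, every transition occurs once and every mode is active for time $sT$. On any interval, the number of transitions from $\hat\phi$ to $\phi$ is therefore at most $1+T_\phi/(sT)$. The value of (9) does not depend on $s$, so it is met for large $s$, while the errors still diverge. Thus [7, Theorem 5] should be read with the definition of [3].

## VII. Numerical Example

We evaluate the bounds with $k_1=1\,\mathrm s^{-1}$. The values follow from the formulas above and involve no simulation.

For $N=49$, each mode of Theorem 3 has $16$ retained agents, $9$ reference agents, a copy of $\mathcal T_8$, and $16$ agents that form the next ladder. It lasts $5040$ s. After $100$ switches, the error on the rungs has grown by a factor greater than $10^6$.

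Replacing $\mathcal T_8$ by $\mathcal T_{19}$ gives $N=60$. The errors then diverge although every mode lasts $18!$ s, which is about $2\times10^8$ years. For $N=100$, Theorem 4 places the critical average dwell time between $0.30\cdot100!$ s and $3.31\cdot100!$ s.

## VIII. Conclusion

For first-order OMAS with at most $N$ agents, unit gain, unweighted signed digraphs and bounded error jumps, the critical average dwell time is $\frac{N!}{2}(\ln N+O(1))$. The factor $N!/2$ is asymptotically the longest relaxation time of a mode. The factor $\ln N$ comes from connecting a linear number of edge errors in series.

Two questions remain open. For dwell time rather than average dwell time, the bounds $(N-42)!$ and $R_N\ln(4N)$ differ by a polynomial factor. Our lower bounds also do not cover systems in which only one agent or edge may change at a time.
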